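# Sharp Complexity of a Non-Monotone Newton Trust Region Method with Wolfe-Type Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case iteration count of a non-monotone trust region method that carries out a non-monotone Wolfe search along every rejected trial step. Let the method use exact Hessians, compare with the largest of the last $M+1$ function values, and change its radius by the factors $c_1<1<c_2$. For objectives with a bounded level set and Lipschitz gradient and Hessian, the worst-case number of iterations needed to reach gradient norm $\varepsilon$ is

$$\Theta\big(\varepsilon^{-(3-3^{-r})}\big),\qquad r=\left\lfloor \frac{(M+1)\ln c_2}{\ln (c_2/c_1)}\right\rfloor .$$

When $r\ge1$, this exceeds the $O(\varepsilon^{-2})$ bound of steepest descent and of the classical trust region method. The lower bound holds in dimension $r+11$, with positive definite Hessians at the iterates, exact sub-problem solutions, and backtracking steps that satisfy the strong Wolfe condition. For $r\ge1$ we also find the exact exponent for Hölder continuous Hessians.

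## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

for an objective $f$ of class $C^2$. Our notation is as follows:

- $\|\cdot\|$ denotes the Euclidean norm and the operator norms that it induces.
- $f_k$, $g_k$ and $H_k$ are the value, gradient and Hessian of $f$ at $x_k$, and $s_k=x_{k+1}-x_k$.
- $K(\varepsilon)$ is the first index $k$ with $\|g_k\|\le\varepsilon$, and $f_{\rm low}=\inf f$.

Given a symmetric matrix $B_k$ and a radius $\Delta_k$, a trust region method obtains a trial step $d_k$ from the sub-problem

$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd,\qquad \|d\|\le\Delta_k. \tag{2}$$

Nocedal and Yuan [2] suggested searching along a rejected step instead of solving (2) again, and Gertz [3] brought the Wolfe conditions into trust region methods. Non-monotone acceptance tests go back to Grippo et al. [4] for line searches and to Deng et al. [5] for trust regions. The two ideas were joined in [7] with an Armijo search and in [1] with a Wolfe search. The theorem of [1] is that $\liminf\|g_k\|=0$, and the stated purpose of the search is to save sub-problems. Since each iteration solves one sub-problem, it is natural to ask how large $K(\varepsilon)$ can be.

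Existing results suggest the answer $\varepsilon^{-2}$. This order holds for monotone trust region methods [8], under a wide class of radius rules [9], and for non-monotone line searches along gradient-related directions [10] [11]. Cartis et al. [12] [13] showed that Newton's method and its trust region version can need this many iterations. Leconte and Orban [14] obtained larger exponents, but their examples use unbounded matrices $B_k$.

We show that the combined method behaves differently. With exact Lipschitz Hessians and the maximum of recent values as reference, its exponent is exactly $3-3^{-r}$. If the radius is halved and doubled, this is $8/3$ for $M=1$ and $3-1/243$ for $M=10$. We know of no earlier lower bound above $\varepsilon^{-2}$ for a globally convergent Newton trust region method on functions with Lipschitz gradient and Hessian.

The cause is an interaction between the two kinds of step. An accepted step may leave the iterate only about $\varepsilon^2$ below the reference value. The next line search can climb back through most of this gap, and each further search can close most of what remains. The number $r$ measures how many searches per memory window the radius can sustain.

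## 2. Non-Monotone Term and Wolfe-Type Conditions

Fix an integer $M\ge0$, and let $m(0)=0$ and $0\le m(k)\le\min\{M,m(k-1)+1\}$. The method of [1] uses the reference value of Ahookhosh and Amini [6],

$$R_k=\eta_k\max_{0\le j\le m(k)}f_{k-j}+(1-\eta_k)f_k,\qquad 0\le\eta_k\le\eta_{\max}\le1. \tag{3}$$

The choice $\eta_k=1$ gives the rule of [4]. A trial step is judged by

$$\rho_k=\frac{R_k-f(x_k+d_k)}{pred_k},\qquad pred_k=m_k(0)-m_k(d_k). \tag{4}$$

After a rejection, a step-length $\alpha_k>0$ is chosen so that

$$f(x_k+\alpha_kd_k)\le R_k+\beta\alpha_kg_k^Td_k, \tag{5}$$

$$\nabla f(x_k+\alpha_kd_k)^Td_k\ge\gamma g_k^Td_k. \tag{6}$$

We also consider the strong form of (6),

$$|\nabla f(x_k+\alpha_kd_k)^Td_k|\le\gamma|g_k^Td_k|. \tag{7}$$

Section 3 states the assumptions and the algorithm. Section 4 proves the upper bound, Section 5 constructs matching examples, and Section 6 concludes.

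## 3. The Algorithm

The first four assumptions are those of [1].

**(H1)** The level set $L_0=\{x:f(x)\le f_0\}$ is bounded.

**(H2)** $\|B_k\|\le b$ for all $k$.

**(H3)** $\nabla f$ is Lipschitz continuous on $R^n$ with constant $L$.

**(H4)** $\Delta_k\le\bar\Delta$ for all $k$.

**(H5)** For some $\nu\in[2,3]$ and all $x\ne x'$, we have $\|\nabla^2f(x)-\nabla^2f(x')\|\le L_\nu\|x-x'\|^{\nu-2}$.

For $\nu=3$, (H5) says that the Hessian is Lipschitz. For $\nu=2$, it follows from (H3).

**Algorithm 0**

**Step 1.** Choose $x_0$, $\Delta_0>0$, $M$, $0<\mu<1$, $0<\beta<\gamma<1$, $0<c_1<1<c_2$ and $0<\tau\le1/2$. Put $k=0$.

**Step 2.** Stop if $g_k=0$.

**Step 3.** Choose a symmetric $B_k$ and a step with $\|d_k\|\le\Delta_k$ and

$$\min\{pred_k,\,-g_k^Td_k\}\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}. \tag{8}$$

**Step 4.** If $\rho_k<\mu$, put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ satisfies (5) and (6), and take
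$$\min\{\|s_k\|,c_1\Delta_k\}\le\Delta_{k+1}\le c_1\Delta_k.$$

**Step 5.** If $\rho_k\ge\mu$, put $x_{k+1}=x_k+d_k$. Take $\Delta_{k+1}\in[\Delta_k,c_2\Delta_k]$ if $\|d_k\|=\Delta_k$, and $\Delta_{k+1}=\Delta_k$ otherwise.

**Step 6.** Increase $k$ by one and return to Step 2.

In [1] the interval in Step 4 is $[\|s_k\|,c_1\Delta_k]$. Our version agrees with it whenever it is nonempty. The listing in [1] mentions an unspecified quasi-Newton update, but that paper also admits $B_k=H_k$, and its analysis uses only (H2).

Since (5) and the acceptance test keep the iterates in $L_0$, Step 5 gives $\Delta_k\le\max\{\Delta_0,c_2\operatorname{diam}L_0\}$. Thus (H4) follows from (H1).

Our upper bound holds in either of two cases:

**(N)** $B_k=H_k$ for all $k$.

**(S)** Every search satisfies (7), and $\Delta_{k+1}\ge c_0\Delta_k$ for a fixed $c_0>0$.

Our lower bound concerns the following plain implementation, which belongs to both cases.

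**Algorithm 1.** In Algorithm 0, take $\eta_k=1$, $m(k)=\min\{k,M\}$ and $B_k=H_k$. Take the Newton step whenever $H_k$ is positive definite and that step lies in the trust region. In Step 4, use the first of $1,\frac12,\frac14,\dots$ that satisfies (5), provided that it satisfies (7). Always take the largest permitted $\Delta_{k+1}$.

In the remaining situations, any step satisfying (8), or any step-length satisfying (5) and (7), may be used. These situations do not arise in the iterations that we construct.

The exponent is defined by

$$r=\max\{j\in\{0,\dots,M\}:c_1^{\,j}c_2^{M+1-j}\ge1\}=\left\lfloor\frac{(M+1)\ln c_2}{\ln(c_2/c_1)}\right\rfloor, \tag{9}$$

$$q_j=2\sum_{l=0}^j\nu^{-l},\qquad q=q_r,\qquad \kappa=\frac2{\nu-1}\in[1,2]. \tag{10}$$

Thus $q=3-3^{-r}$ for $\nu=3$, and $q=4-2^{1-r}$ for $\nu=2$. We shall use the relations

$$q_{j+1}=2+q_j/\nu,\qquad q_j<2+\kappa,\qquad 1+\kappa\le q_1.$$

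## 4. Convergence Analysis

Throughout this section we assume (H1)–(H5), either (N) or (S), and either $r\ge1$ or $\nu=3$. Write $I=\{k:\rho_k\ge\mu\}$, $J=\{k:\rho_k<\mu\}$, and

$$\varepsilon_k=\min\{1,\|g_0\|,\dots,\|g_k\|\},\qquad W_k=\max_{0\le j\le\min\{k,M\}}f_{k-j}.$$

Put $W_k=f_0$ for $k<0$. Only indices with $\varepsilon_k>0$ need to be considered. Since $f_k\le R_k\le W_k$ and $f_{k+1}\le R_k$, the sequence $W_k$ is nonincreasing.

The letters $c$ and $C$ denote positive constants that may change from line to line. In this section they depend only on the parameters of the algorithm and the constants in (H2)–(H5) and (S).

**Lemma 1.** For $k\in J$,

$$\Delta_k\ge\|d_k\|\ge c\varepsilon_k,\qquad |g_k^Td_k|\ge c\varepsilon_k^2,\qquad |g_k^Ts_k|\ge c\varepsilon_k^2\|s_k\|. \tag{11}$$

Moreover, $\Delta_k\ge c\varepsilon_k^\kappa$ for every $k$.

**Proof.** Let $k\in J$. As $R_k\ge f_k$, we have $f_k-f(x_k+d_k)<\mu\,pred_k$. Therefore

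$$(1-\mu)\tau\varepsilon_k\min\{\Delta_k,\varepsilon_k/b\}\le(1-\mu)pred_k<f(x_k+d_k)-m_k(d_k)\le\tfrac12(L+b)\Delta_k^2.$$

Hence $\Delta_k\ge c\varepsilon_k$. Now (8) gives $|g_k^Td_k|\ge c\|g_k\|\varepsilon_k$. The Cauchy–Schwarz inequality and $\|d_k\|\le\bar\Delta$ then yield (11).

The radius decreases only for $k\in J$, and $\varepsilon_k$ is nonincreasing. For the last assertion it therefore suffices to show $\Delta_{k+1}\ge c\varepsilon_k^\kappa$ for $k\in J$. In case (S) this follows from (11).

In case (N), the inequality $pred_k\ge0$ gives

$$s_k^TH_ks_k\le2\alpha_k|g_k^Ts_k|. \tag{12}$$

From (6), (H5) and (12),

$$(1-\gamma)|g_k^Ts_k|\le(g_{k+1}-g_k)^Ts_k\le2\alpha_k|g_k^Ts_k|+L_\nu\|s_k\|^\nu.$$

If $\alpha_k\le(1-\gamma)/4$, this and (11) imply $\|s_k\|^{\nu-1}\ge c\varepsilon_k^2$. Otherwise $\|s_k\|\ge c\|d_k\|\ge c\varepsilon_k$. In both cases $\|s_k\|\ge c\varepsilon_k^\kappa$, and Step 4 completes the proof. ∎

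**Lemma 2.** If $k\in J$ and $\alpha_k\le1$, then $f_{k+1}\le f_k+L_\nu\|s_k\|^\nu$.

**Proof.** Taylor's formula gives

$$f_{k+1}-f_k\le-|g_k^Ts_k|+\tfrac12s_k^TH_ks_k+\tfrac12L_\nu\|s_k\|^\nu.$$

In case (N), apply (12). In case (S), use

$$s_k^TH_ks_k\le(g_{k+1}-g_k)^Ts_k+L_\nu\|s_k\|^\nu\le2|g_k^Ts_k|+L_\nu\|s_k\|^\nu.\qquad ∎$$

**Lemma 3.** Let $i\in I$ and $i+1,\dots,i+j\in J$, where $0\le j\le r$. Put $k=i+j+1$. Then

$$f_k\le W_i-c\varepsilon_k^q. \tag{13}$$

If $\nu=3$ and $\eta_{\max}<1$, the exponent $q$ may be replaced by $2$.

**Proof.** Write $\varepsilon=\varepsilon_k$ and $D_l=W_i-f_{i+l+1}$. Since $i\in I$,

$$D_0\ge\mu\tau\varepsilon\min\{\Delta_i,\varepsilon/b\}.$$

*Case 1: $j=0$.* Lemma 1 gives $D_0\ge c\varepsilon^{1+\kappa}$. If $r\ge1$, then $1+\kappa\le q_1\le q$. If $\nu=3$, then $1+\kappa=2$. Both assertions follow.

*Case 2: $j\ge1$.* Now $i+1\in J$, so $\Delta_i\ge\Delta_{i+1}/c_2\ge c\varepsilon$. Hence $D_0\ge c\varepsilon^2$.

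Let $1\le l\le j$ and $t=\|s_{i+l}\|$. Since $R_{i+l}\le W_i$, (5) and (11) give $D_l\ge c\varepsilon^2t$. If $\alpha_{i+l}>1$, they also give $D_l\ge c\varepsilon^2$. If $\alpha_{i+l}\le1$, Lemma 2 gives $D_l\ge D_{l-1}-L_\nu t^\nu$. In that case either $D_l\ge D_{l-1}/2$ or $t\ge cD_{l-1}^{1/\nu}$. Altogether,

$$D_l\ge c\min\{\varepsilon^2,\ D_{l-1},\ \varepsilon^2D_{l-1}^{1/\nu}\}.$$

Induction gives $D_l\ge c\varepsilon^{q_l}$, which proves (13).

Finally, (3) and $f_{i+l+1}\le R_{i+l}$ give $D_l\ge(1-\eta_{\max})D_{l-1}$. This proves the second assertion. ∎

Call an index $k\ge0$ *good* if $I$ meets $\{k-r-1,\dots,k-1\}$, and *bad* otherwise. Call $k\ge M$ *productive* if $k-M,\dots,k$ are all good. Let $P(K)$ be the number of productive indices up to $K$. The next lemma adapts Powell's count of successful iterations [15] to windows.

**Lemma 4.** For every $K$, we have $K+1\le C\,(1+P(K)+\ln(1/\varepsilon_K))$.

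**Proof.** Let $0=k_0<\dots<k_p\le K$ be the bad indices up to $K$. By (9),

$$\lambda=\max\{c_1,\ c_1^{r+1}c_2^{M-r}\}<1.$$

Consider a gap of length $u=k_{l+1}-k_l$. It contains $\pi=\max\{0,u-M-1\}$ productive indices. Among the iterations $k_l,\dots,k_{l+1}-1$, the last $\min\{u,r+1\}$ belong to $J$.

Across the gap, the radius is thus multiplied by at most $c_1$ if $u\le r+1$, and by at most $c_1^{r+1}c_2^{u-r-1}$ otherwise. In each case the factor is at most $\lambda c_2^{\pi}$. By Lemma 1,

$$c\varepsilon_K^\kappa\le\Delta_{k_p}\le\Delta_0\lambda^pc_2^{P(K)}.$$

Hence $p\le C(1+P(K)+\ln(1/\varepsilon_K))$. Each gap has length at most $M+1+\pi$, and at most $M$ indices in $(k_p,K]$ are unproductive. So $K\le p(M+1)+M+P(K)$, and the result follows. ∎

**Theorem 5.** Assume (H1)–(H5), either (N) or (S), and either $r\ge1$ or $\nu=3$. Then Algorithm 0 satisfies

$$\sum_k\varepsilon_k^q\le C(1+f_0-f_{\rm low}). \tag{14}$$

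In particular, $K(\varepsilon)\le C(1+f_0-f_{\rm low})\varepsilon^{-q}$ for $0<\varepsilon\le1$. If $\nu=3$ and $\eta_{\max}<1$, both statements hold with $2$ in place of $q$.

**Proof.** Let $k$ be productive. Applying Lemma 3 to each of $k-M,\dots,k$ gives

$$W_k\le W_{k-M-r-1}-c\varepsilon_k^q.$$

Since $W_k$ is nonincreasing, summation gives

$$\sum_{k\text{ productive}}\varepsilon_k^q\le C(f_0-f_{\rm low}). \tag{15}$$

Fix $T$ and $u\in(0,1)$. The indices $k\le T$ with $\varepsilon_k^q>u$ form an initial segment. By Lemma 4, their number is at most

$$C\big(1+\ln(1/u)+\#\{k\text{ productive}:\varepsilon_k^q>u\}\big).$$

Integrate over $u\in(0,1)$, use (15), and let $T$ increase. This proves (14).

The bound on $K(\varepsilon)$ holds because $\varepsilon_k\ge\varepsilon$ for $k<K(\varepsilon)$. The last assertion follows in the same way from the second part of Lemma 3. ∎

## 5. Lower Bound

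As in [12], we first prescribe the iterates and then fit a function to them. To keep them in a bounded set, we use a function whose critical values fill an interval. Such functions are due to Whitney [16], and the construction by sums of Cantor sets appears in [17]. Rios-Zertuche [18] used Whitney's idea in an example for the subgradient method.

Until Corollary 10 we assume $2<\nu\le3$. Constants now depend only on $\nu$ and the parameters of Algorithm 1.

Replacing $f$ by $\lambda^2f(\cdot/\lambda)$ and $(x_0,\Delta_0)$ by $(\lambda x_0,\lambda\Delta_0)$ multiplies all iterates, radii and gradients by $\lambda$. We may therefore assume

$$c_1^r\Delta_0=4. \tag{16}$$

**Lemma 6.** Let $P_k$ be $C^3$ functions whose sum $P$ converges pointwise. Suppose that at each point at most one of them has a nonzero gradient or Hessian. Suppose also that

$$\|\nabla^lP_k\|\le A\delta_k^{\nu-l}\qquad(l=1,2,3),$$

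where $0<\delta_k\le1$ and $\delta_k\to0$. Then $P$ is $C^2$ and may be differentiated twice term by term. It satisfies $\|\nabla^2P\|\le A$, and (H5) with constant $4A$.

**Proof.** The series of gradients and of Hessians converge uniformly, since their terms are nonzero on disjoint sets and tend uniformly to zero. For each $k$,

$$\|\nabla^2P_k(x)-\nabla^2P_k(x')\|\le A\min\{2\delta_k^{\nu-2},\ \delta_k^{\nu-3}\|x-x'\|\}\le2A\|x-x'\|^{\nu-2}.$$

At most two terms contribute to $\nabla^2P(x)-\nabla^2P(x')$. ∎

Call a function *flat* at a point if its gradient and Hessian vanish there. Fix a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Lemma 7.** There are nonnegative $C^2$ functions $\varphi$ on $R$ and $V$ on $R^5$, with bounded Hessians and satisfying (H5), that have the following properties.

(a) At each $t\in\{0,1,\frac12,\frac14,\dots\}$, the function $\varphi$ is flat and $\varphi(t)=t^\nu$.

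(b) Every number in $[0,1]$ is the value of $V$ at a point of $[0,1]^5$ where $V$ is flat.

**Proof.** For (a), apply Lemma 6 to

$$\varphi(t)=(2^\nu-1)\sum_{l\ge1}2^{-\nu l}S(2^lt-1). \tag{17}$$

The stated values follow by summing a geometric series.

For (b), let $\mathcal C$ be the middle-thirds Cantor set, and put

$$h(t)=\frac{30}{31}\sum_{j\ge1}\ \sum_{(u,\,u+3^{-j})}32^{-j}S\big(3^j(t-u)\big).$$

The inner sum runs over the $2^{j-1}$ intervals removed at stage $j$. Since $32\ge3^3$, Lemma 6 applies, and $h$ is flat on $\mathcal C$.

Across an interval removed at stage $j$, the function $h$ increases by $\frac{30}{31}32^{-j}$. Across an interval that remains after stage $j$, it increases by

$$\tfrac{30}{31}\sum_{l\ge1}2^{l-1}32^{-j-l}=\tfrac1{31}32^{-j}.$$

It follows that $h(\sum_j2b_j3^{-j})=\sum_jb_j32^{-j}$ for all digits $b_j\in\{0,1\}$.

Set $V(w)=\sum_{l=1}^52^{l-1}h(w_l)$. Expand a number in $[0,1]$ in base $32$, and write each digit with five binary digits. This gives a point of $\mathcal C^5$ at which $V$ takes that value. ∎

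We work with the variables

$$x=(y,\xi,w,a,z)\in R\times R^r\times R^5\times R^4\times R.$$

Let $e_y$, $e_z$ and $e_1,\dots,e_r$ be the unit vectors for $y$, $z$ and $\xi_1,\dots,\xi_r$. With $\psi(t)=t^2S(t)$, define

$$F(x)=\tfrac12y^2+\sum_{j=1}^r\varphi(\xi_j)+V(w)+\sum_u\psi(|u|-\Delta_0), \tag{18}$$

where $u$ runs over all coordinates other than $y$. This function is nonnegative and coercive, and it satisfies (H3) and (H5).

The variable $a$ will keep the iterates apart. List the dyadic points of $[0,1)^4$ as $a_0,a_1,\dots$, so that the first $16^l$ of them form the grid of spacing $2^{-l}$. Then

$$\|a_p-a_{p'}\|\ge\tfrac12p^{-1/4}\qquad(p>p'\ge0). \tag{19}$$

Fix a positive nonincreasing sequence $\theta_k$ with $\sum\theta_k^q\le c_*$, where $c_*$ is a sufficiently small constant. Put $N=M+1$, $Y_0=\theta_0$ and $Y_{i+1}=\theta_{iN}$. Then $Y_i$ is nonincreasing and $\sum Y_i^q\le2c_*$.

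*Cycle $i$* consists of the iterations $iN,\dots,iN+M$. We call its first $N-r\ge1$ iterations *jumps* and its last $r$ iterations *climbs*. Jumps will be accepted steps, and climbs will be rejected steps followed by a search.

**The radii.** A jump will have length $\min\{\Delta_k,\Delta_0\}$. Accordingly, after a jump put $\Delta_{k+1}=c_2\Delta_k$ if $\Delta_k\le\Delta_0$, and $\Delta_{k+1}=\Delta_k$ otherwise. After a climb put $\Delta_{k+1}=c_1\Delta_k$.

Suppose that a cycle starts with radius at least $4$. By (9) and (16), the radius after its jumps is at least $\min\{4c_2^{N-r},\Delta_0\}=\Delta_0$. After its climbs the radius is again at least $4$. Therefore

$$4\le\Delta_k\le c_2\Delta_0\qquad\text{for all }k. \tag{20}$$

**The step-lengths and levels.** In cycle $i$, put $t_0=1$. For $1\le j\le r+1$, let $t_j$ be the smallest integer power of $2$ with $t_j^\nu\ge Y_i^2t_{j-1}$. Induction gives

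$$Y_i^{q_j-2}\le t_j\le4Y_i^{q_j-2}. \tag{21}$$

For small $c_*$ this implies $t_j\le t_{j-1}/2$. For $0\le j\le r$, put $D_j=\sum_{l=j+1}^{r+1}t_l^\nu$. These numbers decrease with $j$ and satisfy

$$Y_i^2t_j\le D_j\le\tfrac43t_{j+1}^\nu\le86\,Y_i^{q_j}. \tag{22}$$

We suppress the dependence of $t_j$ and $D_j$ on $i$. Define

$$\Lambda_0=1,\qquad\Lambda_{i+1}=\Lambda_i-D_r.$$

By (22), $\Lambda_i\ge1-172c_*$. For small $c_*$, Lemma 7 thus provides a flat point $w^{(i)}\in[0,1]^5$ of $V$ with

$$V(w^{(i)})=\Lambda_i-D_0-\tfrac12Y_{i+1}^2.$$

**The iterates.** Let $x_0=(Y_0,0,w,a_0,0)$, where $w\in[0,1]^5$ is a flat point with $V(w)=1-Y_0^2/2$. If $k$ is a jump of cycle $i$, put

$$x_{k+1}=(Y_{i+1},0,w^{(i)},a_{k+1},z_{k+1}),\qquad d_k=x_{k+1}-x_k.$$

Here $z_{k+1}$ is chosen so that $\|d_k\|=\min\{\Delta_k,\Delta_0\}$ and $z_k(z_{k+1}-z_k)\le0$. This is possible because the other coordinates contribute at most $1+1+5+4=11$ to $\|d_k\|^2\ge16$. It also follows that $1\le|z_{k+1}-z_k|\le\Delta_0$, and hence $|z_k|\le\Delta_0$ for all $k$.

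If $k$ is the $j$-th climb of its cycle, put

$$d_k=e_j,\qquad x_{k+1}=x_k+t_je_j.$$

By *nodes* we mean the iterates together with the trial points $x_k+\alpha e_j$, $\alpha\in\{1,\frac12,\dots,t_j\}$, of all climbs. The last sum in (18) vanishes and is flat at every node.

By Lemma 7, $F=\Lambda_i-D_0$ after each jump of cycle $i$. At the trial points of its $j$-th climb,

$$F(x_k+\alpha e_j)=\Lambda_i-D_{j-1}+\alpha^\nu. \tag{23}$$

In particular, $F=\Lambda_i-D_j$ after that climb, and $F(x_{iN})=\Lambda_i$ for every $i$. Writing $y_k$ for the first coordinate of $x_k$, we also have

$$\nabla F(x_k)=y_ke_y,\qquad\nabla^2F(x_k)=e_ye_y^T. \tag{24}$$

**Lemma 8.** If $c_*$ is small enough, the iterates are distinct, and any two distinct nodes with first coordinates $y\ge y'$ are at distance at least $y^\kappa/4$.

**Proof.** Each jump moves to a new value of $a$, and each climb changes a coordinate of $\xi$ from zero to a positive number. So the iterates are distinct.

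We first show that the distance is at least $(y')^\kappa$.

*Case 1: the nodes have the same $a$.* Then they belong to the climbing phase of one cycle $i$, and they differ in a coordinate of $\xi$. Such coordinates are zero or powers of $2$ not smaller than $t_r$. By (21), the distance is at least $t_r\ge Y_i^\kappa\ge(y')^\kappa$.

*Case 2: the nodes have $a_p$ and $a_{p'}$, with $p>p'$.* Let the jump $p-1$ lie in cycle $i$. Then $p\le(i+1)N$ and $y'\le Y_{i+1}$. Since $q\le4$,

$$(i+1)Y_{i+1}^4\le\sum_lY_l^q\le2c_*.$$

For $c_*\le1/(32N)$, this gives $y'\le\frac12p^{-1/4}$. By (19), the distance is at least $y'\ge(y')^\kappa$.

If $y'\ge y/2$, the lemma follows from $\kappa\le2$. Otherwise the first coordinates differ by more than $y/2\ge y^\kappa/4$. ∎

**Theorem 9.** Let $2<\nu\le3$, and fix the parameters of Algorithm 1. There is $c_*>0$ with the following property. For every positive nonincreasing sequence with $\sum\theta_k^q\le c_*$, there are $f\in C^2(R^{r+11})$ and $x_0$ for which Algorithm 1 generates iterates with

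$$\|g_k\|\ge\theta_k\qquad\text{for all }k.$$

Every $H_k$ is positive definite, and every $d_k$ is the unique solution of (2). Every search ends, by halving, at a point where $g_{k+1}^Td_k=0$.

Assumptions (H1)–(H5) hold. Their constants, the diameter of $L_0$, and $f_0-f_{\rm low}$ are bounded independently of the sequence $\theta_k$.

**Proof.** We perturb $F$ near each $x_k$ so that $d_k$ becomes the Newton step.

*The derivatives.* Let $v_k=e_z$ for a jump and $v_k=e_j$ for a $j$-th climb. In both cases $|v_k^Td_k|\ge1$. Define

$$\hat g_k=y_ke_y-\frac{y_ky_{k+1}}{v_k^Td_k}\,v_k,\qquad 
\hat H_k=\frac{\hat g_k\hat g_k^T}{y_k^2}+y_k^2\Big(\mathrm{Id}-\frac{d_kd_k^T}{\|d_k\|^2}\Big).$$

For both kinds of iteration, $e_y^Td_k=y_{k+1}-y_k$. Therefore

$$\hat g_k^Td_k=-y_k^2,\qquad\hat H_kd_k=-\hat g_k. \tag{25}$$

Both terms of $\hat H_k$ are positive semidefinite. The second has kernel spanned by $d_k$, and the first is positive on $d_k$. So $\hat H_k$ is positive definite. As $y_{k+1}\le y_k\le1$, we also have

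$$\|\hat g_k-y_ke_y\|\le y_k^2,\qquad\|\hat H_k-e_ye_y^T\|\le4y_k. \tag{26}$$

*The function.* Fix a $C^\infty$ function $\chi$ that is supported in the open unit ball and equals $1$ near the origin. Put $\delta_k=y_k^\kappa/10$, and define

$$P_k(x_k+s)=\chi(s/\delta_k)\Big[(\hat g_k-y_ke_y)^Ts+\tfrac12s^T(\hat H_k-e_ye_y^T)s\Big],\qquad f=F+\sum_kP_k.$$

By Lemma 8, the closed balls with centers $x_k$ and radii $\delta_k$ are disjoint. Each contains no node except its center.

We have $y_k^2=(10\delta_k)^{\nu-1}$. Because $\nu\le3$, we also have $y_k\le(10\delta_k)^{\nu-2}$. So (26) and the product rule give

$$\|\nabla^lP_k\|\le C\delta_k^{\nu-l}\qquad(l=0,1,2,3).$$

By Lemma 6, $f$ is $C^2$ and satisfies (H3) and (H5) with uniform constants. At all nodes $f=F$. By (24), $g_k=\hat g_k$ and $H_k=\hat H_k$.

Furthermore, $|f-F|\le C$ and $f_0=1$. Since $F$ is a fixed nonnegative coercive function, $L_0$ and $f_0-f_{\rm low}$ are uniformly bounded. Assumption (H2) holds with $b=L$, and (H4) follows from (20).

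*The run.* We check by induction that Algorithm 1 produces the prescribed iterates and radii. Let $k$ lie in cycle $i$. By (25) and $\|d_k\|\le\Delta_k$, the vector $d_k$ is the Newton step and the unique solution of (2). It satisfies (8), because

$$pred_k=\tfrac12y_k^2=\tfrac12g_k^TH_k^{-1}g_k\ge\frac{\|g_k\|^2}{2\|H_k\|}.$$

The memory window at iteration $k$ contains $iN$ and contains no index less than or equal to $(i-1)N$. The values with indices in $((i-1)N,iN]$ are at most $\Lambda_i$, since $D_r$ is the smallest gap of cycle $i-1$. The values with indices in $(iN,k]$ are below $\Lambda_i$. Hence $R_k=\Lambda_i$.

If $k$ is a jump, then $y_k\le Y_i$, and (22) gives $\rho_k=2D_0/y_k^2\ge2$. The step is accepted, and the radius changes as prescribed.

Now let $k$ be the $j$-th climb. For a power of two $\alpha\in[2t_j,1]$, we have $\alpha^\nu\ge4t_j^\nu>D_{j-1}$. By (23), $f(x_k+\alpha d_k)>R_k$. Thus the trial step is rejected, and all these step-lengths violate (5). For $\alpha=t_j$, (22) and (25) give

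$$f(x_k+t_jd_k)=\Lambda_i-D_j\le R_k-t_jy_k^2\le R_k+\beta t_jg_k^Td_k.$$

So halving stops at $t_j$. The gradient $g_{k+1}$ lies in the span of $e_y$ and $v_{k+1}$, where $v_{k+1}$ is $e_{j+1}$ or $e_z$. Hence $g_{k+1}^Td_k=0$, and (7) holds.

The new radius is $c_1\Delta_k\ge4>\|s_k\|$, so it also lies in the interval required in [1]. This completes the induction. Finally,

$$\|g_k\|\ge y_k\ge Y_{i+1}=\theta_{iN}\ge\theta_k.\qquad ∎$$

**Corollary 10.** Let $2\le\nu\le3$, and suppose that $r\ge1$ or $\nu=3$.

(a) Fix sufficiently large bounds for the constants in (H2)–(H5), the diameter of $L_0$, and $f_0-f_{\rm low}$. Over all problems in $R^{r+11}$ that obey these bounds, the largest value of $K(\varepsilon)$ for Algorithm 1 is $\Theta(\varepsilon^{-q})$ as $\varepsilon\to0$.

(b) If $\nu>2$, there is a single such problem on which

$$\|g_k\|\ge\frac{c}{(k+2)^{1/q}\ln(k+2)}\qquad\text{for all }k.$$

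**Proof.** The upper bound in (a) is Theorem 5. For the lower bound, let $K=\lfloor c_*(2\varepsilon)^{-q}\rfloor-1$. Take $\theta_k=2\varepsilon$ for $k<K$, and halve $\theta_k$ at each later index. Then $\sum\theta_k^q\le c_*$. For $\nu>2$, Theorem 9 gives $K(\varepsilon)\ge K$.

For $\nu=2$, note that the construction used $\nu>2$ only to sum the infinite series in Lemma 6. Make three changes:

- Use the same $V$, which is $C^2$ by the case $\nu=3$.
- Keep only $P_0,\dots,P_K$.
- Choose $l_0$ so that $2^{-l_0}$ is smaller than every step-length used up to iteration $K$. Replace the terms $l>l_0$ of (17) by the single term $4^{-l_0}S(2^{l_0}t)$.

Lemma 7(a) remains true at $0$ and at $2^{-l}$ for $0\le l\le l_0$. The modified sums are finite, and their Hessians are bounded independently of $K$, because at each point at most one term contributes. The first $K$ iterations are verified as before. So again $K(\varepsilon)\ge K$.

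Part (b) follows from Theorem 9, since $\sum_k(k+2)^{-1}(\ln(k+2))^{-q}<\infty$. ∎

## 6. Conclusion

For exact Hessians, we have found how far the convergence theorem of [1] can be made quantitative. With a Lipschitz Hessian, the sharp order is $\varepsilon^{-(3-3^{-r})}$. Under the assumptions of [1] alone, it is $\varepsilon^{-(4-2^{1-r})}$ when $r\ge1$. Neither exact sub-problem solutions nor the strong Wolfe condition improves these orders. Thus, for $r\ge1$ and $\eta_k=1$, the method solves more sub-problems in the worst case than the classical trust region method does.

For exact Lipschitz Hessians, Theorem 5 gives two ways to recover $O(\varepsilon^{-2})$. One is to keep $\eta_{\max}<1$, which gives a worst-case reason for using the weighted term (3). The other is to choose $c_1c_2^M<1$, which makes $r=0$. Our examples use exact Hessians, and they do not decide the complexity of any particular quasi-Newton update.
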